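\documentclass[DIV12,11pt]{scrartcl}

\usepackage{amsthm,amssymb,amsmath}

\setkomafont{title}{\normalfont \LARGE \bfseries}
\setkomafont{section}{\normalfont \Large \bfseries \boldmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\id}{\mathrm{id}}

\title{Rank Aggregation: Tight Bounds for MCx with Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank aggregation algorithms MC1, MC2, MC3 and MC4 sort $n$ elements by the stationary distribution of a Markov chain. Freund and Williamson showed that none of them has a constant approximation guarantee. When MC4 is run with a restart probability $\delta$, they obtained a constant guarantee for $\delta>1-\frac{1}{2n+1}$ and asked about the other values. We determine the approximation ratio of all four algorithms up to absolute constants, for every $\delta\in(0,1)$ and every $n\geq 64$. For MC4 the ratio is $\Theta(\min\{n,1/\delta\})$, and its supremum over $n$ is $(1+o(1))/\delta$ as $\delta\to0$. Every fixed restart probability gives MC3 and MC4 a constant guarantee, while no choice of restart probability does so for MC1 or MC2.
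\end{abstract}

\section{Introduction}

In the rank aggregation problem, $m$ rankings of the same $n$ elements have to be merged into one. The cost of a solution is its average Kendall distance to the inputs, that is, the average number of pairs that it orders differently from an input ranking. The problem comes from social choice theory, and Dwork, Kumar, Naor, and Sivakumar \cite{Dwork} applied it to combining the results of search engines.

Dwork et al.\ introduced four algorithms, MC1 to MC4. Each runs a random walk that moves towards better ranked elements and sorts the elements by stationary probability. MC4 did particularly well in their experiments and in those of Schalekamp and van Zuylen \cite{SvZ}. As in PageRank \cite{PageRank}, the walk can be given a \emph{restart probability} $\delta$, with which it jumps to a uniformly random element. The implementation of MC4 in \cite{SvZ} does this. We write MC1$_\delta,\ldots,$ MC4$_\delta$ for the resulting algorithms.

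Several other methods have constant approximation guarantees. These include the pivoting algorithms of Ailon, Charikar, and Newman \cite{ACN}, sorting by Borda score \cite{CFR,FKMSV}, and sorting by Copeland score \cite{FKMSV,FW}. Kenyon-Mathieu and Schudy \cite{KS} gave an approximation scheme. The worst case of the Markov chain methods was studied by Freund and Williamson \cite{FW}, whose paper is the closest to ours. Without restarts, they proved that the ratios of MC1, MC2 and MC3 are unbounded already for three elements, and that the ratio of MC4 is $\Theta(n)$. With restarts, they proved that MC4$_\delta$ sorts by Copeland score, and hence has a constant guarantee, if $\delta>1-\frac1{2n+1}$. For general $\delta$ they showed that it respects the order of Copeland scores that differ by a factor of more than $\delta^{-2}$. They left open which values of $\delta$ give a constant guarantee. To our knowledge, no sublinear guarantee was known for any fixed $\delta<1$, for any of the four chains.

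We answer this question and find the order of all four ratios. Let $\rho_1,\ldots,\rho_4$ be the worst-case ratios of MC1$_\delta,\ldots,$ MC4$_\delta$ on $n$ elements. For all $n\geq64$ and $0<\delta<1$, with absolute implied constants, we prove
\begin{align*}
\rho_1(n,\delta)&=\Theta\Big(\frac{n^{3/2-\delta}}{\delta}\Big), &
\rho_2(n,\delta)&=\Theta\Big(\frac1\delta\sum_{k=1}^nk^{-\delta}\Big),\\
\rho_3(n,\delta)&=\Theta\Big(\frac1\delta\sqrt{\min\{n,1/\delta\}}\Big), &
\rho_4(n,\delta)&=\Theta\big(\min\{n,1/\delta\}\big).
\end{align*}
Thus the linear lower bound of \cite{FW} extends exactly to the range $\delta=O(1/n)$. MC3$_\delta$ and MC4$_\delta$ have a constant guarantee if and only if $\delta$ is bounded away from zero. However $\delta$ is chosen, the ratio of MC1$_\delta$ is $\Omega(\sqrt n)$ and that of MC2$_\delta$ is $\Omega(\log n)$. For MC4$_\delta$ we also find the leading constant: $\sup_n\rho_4(n,\delta)=1/\delta+O(\delta^{-3/4})$.

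Our examples also give the dependence on the number of inputs. Without restarts, the worst ratio on $m$ rankings is exactly $m-1$ for each of the four algorithms, where $m$ is odd in the case of MC4. The three-element examples of \cite{FW} give $(m-1)/2$.

Section \ref{sec:notation} defines the algorithms. Section \ref{sec:prelim} collects the balance equations and reduces the upper bounds to counting pairs. We treat MC1, MC2 and MC3 in Section \ref{sec:mc123} and MC4 in Section \ref{sec:mc4}, in both cases giving the examples before the upper bounds. Section \ref{sec:m} concerns the number of input rankings, and Section \ref{sec:conc} lists open questions.

\section{Setting and Notation}\label{sec:notation}

Let $[n]=\{1,\ldots,n\}$. A ranking is a permutation $\pi$ of $[n]$, where $\pi(i)$ is the position of $i$ and position $1$ is the top. We write rankings as lists from the top down. A set in such a list stands for its elements in increasing order, and $\id=(1,\ldots,n)$. The Kendall distance $K(\sigma,\pi)$ counts the pairs on which $\sigma$ and $\pi$ disagree. The symbols $\E$ and $\Pr$ refer to a ranking $\pi$ drawn uniformly from the $m$ inputs. The cost of $\sigma$ is $c(\sigma)=\E K(\sigma,\pi)$, and $\OPT$ is the minimum cost.

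Put $w_{ij}=\Pr[\pi(i)<\pi(j)]$, so that $w_{ii}=0$ and $w_{ik}\leq w_{ij}+w_{jk}$. Let $b_i=\E\pi(i)$. We write $i\succ j$, and say that $i$ beats $j$, if a majority of the inputs puts $i$ above $j$. Tied pairs are oriented arbitrarily. Let $P_i=\{j:i\succ j\}$. For a vector $x$ and a set $U$, we write $x(U)=\sum_{i\in U}x_i$.

For $i\neq j$, the four chains move from $i$ to $j$ with probability $p_{ij}$ equal to
\[
\text{MC1: }\frac{w_{ji}}{b_i},\qquad
\text{MC2: }\E\,\frac{\mathbf 1\{\pi(j)<\pi(i)\}}{\pi(i)},\qquad
\text{MC3: }\frac{w_{ji}}n,\qquad
\text{MC4: }\frac{\mathbf 1\{j\succ i\}}n,
\]
and they stay at $i$ with the remaining probability $p_{ii}$. With restart probability $\delta\in[0,1)$, every entry $p_{ij}$ is replaced by $(1-\delta)p_{ij}+\delta/n$. For MC4 this is the definition in \cite{FW}. The algorithm sorts by nonincreasing stationary probability $x_i$, breaking ties arbitrarily. When $\delta=0$ we consider only irreducible chains, as in \cite{FW}. Hence $x$ is always unique and positive. Unless stated otherwise, $\delta>0$. We abbreviate
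\[
\theta=1-\delta,\qquad \lambda=\frac{\delta n}{\theta},\qquad S=\sum_{k=1}^nk^{-\delta}.
\]

The ratio $\rho_1(n,\delta)$ is the least $\rho$ such that $c(\sigma)\leq\rho\,\OPT$ for every input on $n$ elements and every possible output $\sigma$ of MC1$_\delta$. The ratios $\rho_2,\rho_3,\rho_4$ are defined likewise. Our lower bounds hold however ties are broken. Some examples give a ranking a real share $\epsilon$ of the input. Their conclusions are strict inequalities between entries of $x$, and $x$ is continuous in $\epsilon$, so a nearby rational share works as well.

\section{Preliminaries}\label{sec:prelim}

Set $q_{ij}=w_{ij}$ for the first three chains and $q_{ij}=\mathbf 1\{i\succ j\}$ for MC4. In both cases $q_{ij}\leq2w_{ij}$, and $q_{ij}+q_{ji}=1$ for $i\neq j$. Let $\ell_j=\sum_iq_{ij}$. For the first three chains, $\ell_j=b_j-1$. We first record the balance equations. For MC4, equation \eqref{eq:bal34} appears in \cite{FW}.

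\begin{lemma}\label{lem:balance}
Let $\delta\in[0,1)$. With $a_\pi(i)=x_i/b_i$ for MC1$_\delta$ and $a_\pi(i)=x_i/\pi(i)$ for MC2$_\delta$,
\begin{equation}\label{eq:bal12}
x_j=\frac\delta n+\theta\,\E\sum_{i:\pi(i)\geq\pi(j)}a_\pi(i).
\end{equation}
For MC3$_\delta$ and MC4$_\delta$, all $j,k\in[n]$ and all $U\subseteq[n]$,
\begin{align}
(\lambda+\ell_j)x_j&=\frac\lambda n+\sum_iq_{ji}x_i,\label{eq:bal34}\\
\theta x_j&\leq\frac1{\lambda+\ell_j+1},\label{eq:xupper}\\
\sum_i(q_{ki}-q_{ji})x_i&=(\ell_k-\ell_j)x_k+(\lambda+\ell_j)(x_k-x_j),\label{eq:diff}\\
\sum_{u\in U}\Big(\lambda+\sum_{i\notin U}q_{iu}\Big)x_u&=\frac{|U|\lambda}n+\sum_{i\notin U}x_i\sum_{u\in U}q_{ui}.\label{eq:cut}
\end{align}
\end{lemma}
\begin{proof}
Equation \eqref{eq:bal12} is stationarity at $j$. For the other two chains, stationarity reads $x_j=\frac\delta n+\theta\big(\frac1n\sum_iq_{ji}x_i+(1-\frac{\ell_j}n)x_j\big)$, which rearranges to \eqref{eq:bal34}. The right side of \eqref{eq:bal34} is at most $\lambda/n+1-x_j=1/\theta-x_j$, giving \eqref{eq:xupper}. Subtracting two instances of \eqref{eq:bal34} gives \eqref{eq:diff}. Summing \eqref{eq:bal34} over $U$ and cancelling the terms inside $U$ gives \eqref{eq:cut}.
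\end{proof}

The next statement extends an observation of \cite{FW} about MC4.

\begin{corollary}\label{cor:dom}
For MC3$_\delta$ and MC4$_\delta$ with $\delta\in[0,1)$, if $j\neq k$ and $q_{ji}\geq q_{ki}$ for all $i$, then $x_j>x_k$.
\end{corollary}
\begin{proof}
Taking $i=j$ shows that $q_{jk}=1$, so the left side of \eqref{eq:diff} is negative. Also $\ell_k\geq\ell_j$.
\end{proof}

We will compare the output with the order given by the scores $\ell_j$. This is the Borda order for the first three chains and the Copeland order for MC4.

\begin{lemma}[Coppersmith, Fleischer, and Rudra \cite{CFR}; Freund and Williamson \cite{FW}]\label{lem:cited}
With any tie-breaking, sorting by nondecreasing $b_i$ costs at most $5\,\OPT$, and sorting by nonincreasing $|P_i|$ costs at most $11\,\OPT$.
\end{lemma}

\emph{In the upper bound proofs we name the elements so that $\ell_1\leq\cdots\leq\ell_n$.} Then $c(\id)\leq11\,\OPT$. Call a pair $j<k$ \emph{bad} if $x_k\geq x_j$. Every output $\sigma$ agrees with $\id$ on all other pairs, so
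\begin{equation}\label{eq:bad}
c(\sigma)\leq11\,\OPT+\#\{\text{bad pairs}\}.
\end{equation}
Define
\[
\Delta_i=|\pi(i)-i|,\qquad d_i=\sum_{k>i}w_{ki}+\sum_{k<i}w_{ik},\qquad D=\sum_id_i=2c(\id)\leq22\,\OPT.
\]
Thus $d_i$ is the expected number of inversions of $\pi$ that involve $i$. Comparing displacements with inversions, as in the next lemma, is standard; see \cite{CFR,DG}.

\begin{lemma}\label{lem:facts}
For every $i$ we have $\E\Delta_i\leq d_i$, $|\ell_i-(i-1)|\leq2d_i$ and $\ell_i+1\geq i/2$. For $i<k$ we have $(k-i)w_{ki}\leq d_i+d_k$.
\end{lemma}
\begin{proof}
Element $i$ is in at least $\Delta_i$ inversions of $\pi$. Next, $\ell_i-(i-1)=\sum_{k>i}q_{ki}-\sum_{k<i}q_{ik}$ and $q\leq2w$. Also $i\ell_i\geq\ell_1+\cdots+\ell_i\geq\binom i2$. Finally, $\pi(k)<\pi(i)$ implies $k-i\leq\Delta_i+\Delta_k$; take expectations.
\end{proof}

\begin{lemma}\label{lem:count}
If $f_1,\ldots,f_n\geq0$, then at most $4\sum_vf_v$ pairs $j<k$ satisfy $k-j\leq f_j+f_k$.
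\end{lemma}
\begin{proof}
Such a pair has an endpoint $v$ that is within distance $2f_v$ of the other endpoint.
\end{proof}

\section{MC1, MC2 and MC3}\label{sec:mc123}

We begin with one family of examples that serves for both MC1$_\delta$ and MC3$_\delta$. A small share of the input places the top elements in the middle of the bottom block, and this reverses many adjacent pairs at once.

Let $n\geq64$, let $1\leq r\leq n/4$ be an integer, and put $L=\lfloor\sqrt{rn}/8\rfloor$ and $n'=n-2L$. Then $\sqrt{rn}/16\leq L\leq n/16$. Let
\begin{gather*}
H=\{1,\ldots,r\},\qquad M=\{r+1,\ldots,n'\},\\
B_1=\{n'+1,n'+3,\ldots,n-1\},\qquad B_2=\{n'+2,n'+4,\ldots,n\},\qquad B=B_1\cup B_2.
\end{gather*}
The input gives share $\epsilon\leq\frac12$ to $\pi^*=(M,B_2,H,B_1)$ and share $1-\epsilon$ to $\id$. Every $v\in B$ has
\begin{equation}\label{eq:low}
b_v>\ell_v\geq n-2L-r\geq n/2+2L.
\end{equation}
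The elements below $v$ lie in $B$ under $\id$, and in $B\cup H$ under $\pi^*$. We have $\OPT\leq c(\id)\leq\epsilon(rn+L^2)\leq2\epsilon rn$. If $x_{j+1}>x_j$ for every $j\in B_1$, then the output costs at least $L/2$, and its ratio is at least
\begin{equation}\label{eq:family}
\frac1{64\,\epsilon\sqrt{rn}}.
\end{equation}

\begin{lemma}\label{lem:low1}
For $n\geq64$, $\rho_1(n,\delta)=\Omega(n^{3/2-\delta}/\delta)$.
\end{lemma}
\begin{proof}
Take $r=16$, $\Gamma=\big(\frac{n'+1}{r+1}\big)^\theta\geq\max\{1,n^\theta/20\}$ and $\epsilon=\delta r/(\Gamma n)\leq\frac14$. Write $a_i=x_i/b_i$.

For $r<v\leq n'+1$ let $G_v=\delta/n+\theta\sum_{i=v}^{n'}a_i$. If $v\in M$, then $b_v\leq v$, and $x_v\geq G_v$ by \eqref{eq:bal12}. Hence $G_v\geq(1+\theta/v)G_{v+1}\geq(1+1/v)^\theta G_{v+1}$, and so $G_{r+1}\geq\delta\Gamma/n$. For $t\in H$, equation \eqref{eq:bal12} gives
\[
(t+\epsilon n)a_t\geq x_t\geq\tfrac12G_{r+1}+\theta\sum_{i=t}^ra_i.
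\]
Summing over $H$ gives $(\delta r+\epsilon n)a(H)\geq rG_{r+1}/2$. Since $\epsilon n\leq\delta r$, we obtain $a(H)\geq\Gamma/(4n)$, that is, $\epsilon a(H)\geq4\delta/n^2$.

Let $a^*=\max_{v\in B}a_v$. By \eqref{eq:bal12} and \eqref{eq:low}, $(n/2+2L)a^*\leq\delta/n+\epsilon a(H)+2La^*$. Therefore $a^*\leq2\delta/n^2+2\epsilon a(H)/n<\epsilon a(H)$. For $j\in B_1$, equation \eqref{eq:bal12} now gives $x_{j+1}-x_j\geq\theta(\epsilon a(H)-a_j)>0$. The claim follows from \eqref{eq:family}.
\end{proof}

\begin{lemma}\label{lem:low3}
For $n\geq64$, $\rho_3(n,\delta)=\Omega\big(\delta^{-1}\sqrt{\min\{n,1/\delta\}}\big)$.
\end{lemma}
\begin{proof}
Since $\rho_3\geq1$, we may assume $\delta\leq\frac18$. Take $r=\lceil\delta n\rceil\leq n/4$ and $\epsilon=64\delta/n$. Then $\lambda\leq2\delta n\leq2r$ and $\epsilon n\leq r$. Equation \eqref{eq:cut} for $H$ gives $(\lambda+\epsilon n)x(H)\geq\frac r2(1-x(H))$. So $x(H)\geq\frac17$ and $\epsilon x(H)>9\delta/n$.

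Let $x^*=\max_{v\in B}x_v$. By \eqref{eq:bal34} and \eqref{eq:low}, $(n/2+2L)x^*\leq2\delta+\epsilon x(H)+2Lx^*$. Hence $2x^*\leq8\delta/n+\epsilon x(H)/16<\epsilon x(H)$. Let $j\in B_1$ and $k=j+1$. The left side of \eqref{eq:diff} is at least $\epsilon x(H)-x_k>x_k$, while $\ell_k-\ell_j\leq1$. Thus $x_k>x_j$. Apply \eqref{eq:family} and $n/r\geq\frac12\min\{n,1/\delta\}$.
\end{proof}

For MC2$_\delta$ we need to solve a recurrence. For $0<\beta<1$ let $\gamma_k(\beta)=\prod_{v=1}^{k-1}\frac v{v+\beta}$. Since $(1+1/v)^\beta\leq1+\beta/v\leq e^{\beta/v}$, we have $k^{-\beta}/e\leq\gamma_k(\beta)\leq k^{-\beta}$. Suppose that $y_1,\ldots,y_N$ and $W_v=\sum_{i=v}^Ny_i/i$ satisfy $y_v\geq\delta/n+(1-\beta)W_v$ for all $v\leq N$. Substituting $y_v=v(W_v-W_{v+1})$ gives $(v-1+\beta)W_v\geq\delta/n+vW_{v+1}$, and iterating gives
\begin{equation}\label{eq:rec}
W_1\geq\frac\delta{\beta n}\sum_{k=1}^N\gamma_k(\beta).
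\end{equation}
Equality holds here if it holds in all the hypotheses.

\begin{lemma}\label{lem:low2}
For $n\geq64$, $\rho_2(n,\delta)=\Omega(S/\delta)$.
\end{lemma}
\begin{proof}
We may assume $S/\delta\geq64$. Give share $\epsilon=64\delta/(nS)\leq\min\{\delta,1/n\}$ to $(n,1,\ldots,n-1)$ and the rest to $\id$. By \eqref{eq:bal12}, inequality \eqref{eq:rec} applies with $y=x$, $N=n-2$ and $\beta=\delta+\theta\epsilon\leq\min\{2\delta,\delta+1/n\}$. It gives
\[
W_1\geq\frac1{2en}\,n^{-1/n}\Big(1-\frac2n\Big)S\geq\frac S{8n}.
\]
Again by \eqref{eq:bal12},
\[
x_n-x_{n-1}\geq\theta\Big(\epsilon\sum_{i=1}^{n-2}\frac{x_i}{i+1}-\frac{x_{n-1}}{n-1}\Big)\geq\theta\Big(\frac{4\delta}{n^2}-\frac{x_{n-1}}{n-1}\Big).
\]
If $x_n\leq x_{n-1}$, then \eqref{eq:bal12} gives $x_{n-1}\leq\frac\delta n+\frac{2x_{n-1}}{n-1}$. This implies $\frac{x_{n-1}}{n-1}\leq\frac\delta{n(n-3)}<\frac{4\delta}{n^2}$, contradicting the last display. So $x_n>x_{n-1}$, and the output costs at least $\frac12$. On the other hand, $\OPT\leq\epsilon n=64\delta/S$.
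\end{proof}

We turn to the upper bounds. For MC1$_\delta$ and MC2$_\delta$, the first step is to show that a unanimous input has the most concentrated stationary distribution.

\begin{lemma}\label{lem:major}
For MC1$_\delta$ and MC2$_\delta$, we have $\delta/n\leq x_i\leq n^{-\delta}$ for every $i$, and $\sum_ix_i/\pi(i)\leq S/n$ for every ranking $\pi$.
\end{lemma}
\begin{proof}
The lower bound is immediate from \eqref{eq:bal12}. Let $U$ be a set of $s$ elements, and obtain $\pi^U$ from $\pi$ by moving $U$ to the top. We claim that
\[
\sum_{v\in U}p_{iv}\leq\E\min\{1,s/\pi^U(i)\}.
\]
For $i\in U$ the right side is $1$. For $i\notin U$, write $\pi(i)=u+z$, where $u\leq s$ counts the elements of $U$ above $i$. Then $\pi^U(i)=s+z$. For MC2 the left side is $\E\frac u{u+z}\leq\E\frac s{s+z}$. For MC1 it is $\frac{\E u}{\E u+\E z}\leq\frac s{s+\E z}\leq\E\frac s{s+z}$, by convexity. This proves the claim.

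Let $y_1\geq\cdots\geq y_n$ be the entries of $x$ in sorted order. Choose $U$ to carry the $s$ largest entries. Stationarity and the rearrangement inequality give
\[
\sum_{p\leq s}y_p\leq\frac{\delta s}n+\theta\sum_py_p\min\{1,s/p\}.
\]
The stationary vector $y^*$ of the unanimous input $\id$ satisfies this with equality. Put $e_s=\sum_{p\leq s}(y_p-y^*_p)$. Subtracting and summing by parts gives $e_s\leq\theta\max_te_t$ for all $s$, so all $e_s\leq0$. Hence $y_1\leq y_1^*$. By rearrangement and another summation by parts, $\sum_ix_i/\pi(i)\leq\sum_py_p/p\leq\sum_py^*_p/p$.

Finally, $y_v^*=\delta/n+\theta\sum_{i\geq v}y^*_i/i$. The equality case of \eqref{eq:rec} gives $\sum_py^*_p/p=\frac1n\sum_k\gamma_k(\delta)\leq S/n$. Also $(1-\theta/v)y^*_v=y^*_{v+1}$, where $y^*_{n+1}=\delta/n$. Thus $y^*_1=\gamma_n(\delta)\leq n^{-\delta}$.
\end{proof}

\begin{lemma}\label{lem:up2}
$\rho_2(n,\delta)=O(S/\delta)$.
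\end{lemma}
\begin{proof}
Fix $\pi$ and let $g(p)=\sum_{i:\pi(i)\geq p}x_i/\pi(i)\leq S/n$. Since $n^{-\delta}\leq S/n$, Lemma \ref{lem:major} gives, for positions $p<p'$,
\begin{equation}\label{eq:lip}
\frac\delta n\cdot\frac{p'-p}{p'}\leq g(p)-g(p')\leq\frac Sn\min\Big\{1,\frac{p'-p}p\Big\}\leq\frac{2S}n\cdot\frac{p'-p}{p'}.
\end{equation}
Let $j<k$, $\Delta=\Delta_j+\Delta_k$ and $X=nk\big(g(\pi(j))-g(\pi(k))\big)$. We claim that
\[
X\geq\tfrac\delta2(k-j)-4S\Delta.
\]
If $\Delta\geq k/2$, this follows from $X\geq-kS\geq-2S\Delta$ and $\frac\delta2(k-j)\leq S\Delta$. Otherwise $k/2<\pi(k)<2k$. Put $t=\pi(k)-\pi(j)\geq k-j-\Delta$. By \eqref{eq:lip}, $X\geq\delta t/2$ if $t>0$, and $X\geq4St$ if $t<0$. Either bound implies the claim.

By \eqref{eq:bal12}, $\E X=nk(x_j-x_k)/\theta$. Every bad pair therefore satisfies $k-j\leq(8S/\delta)(d_j+d_k)$. Apply Lemma \ref{lem:count} and \eqref{eq:bad}.
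\end{proof}

In MC1 and MC3, an element keeps its weight when a ranking places it low. The next lemma bounds the effect of such elements on the pairs that are inverted around them.

\begin{lemma}\label{lem:cross}
For $j<k$ let $Z_{jk}=\{i:\pi(k)\leq\pi(i)\leq\pi(j)\}$. For every $\nu\geq0$ there are $f_1,\ldots,f_n\geq0$ such that
\[
\E\sum_{i\in Z_{jk}}\frac{\nu+k}{\nu+i}\leq f_j+f_k\quad\text{for all }j<k,\qquad\text{and}\qquad
\sum_vf_v\leq\Big(1+3\sqrt{\frac n{\nu+1/2}}\Big)D.
\]
\end{lemma}
\begin{proof}
Let $\alpha_i=1/(\nu+i)$. Then $\|\alpha\|_2^2\leq\sum_i\frac1{(\nu+i-1/2)(\nu+i+1/2)}\leq\frac1{\nu+1/2}$. Fix $\pi$ and put $\Phi=\sum_v\Delta_v$. Let $I_v$ be the set of $\Delta_v$ positions from $v$ to $\pi(v)$, with $v$ excluded. Define
\[
F_v=(1+\|\alpha\|_1)\Delta_v+\sum_{i:\pi(i)\in I_v}\alpha_i\Delta_i.
\]
Let $i\in Z_{jk}$. Then $k-i\leq\Delta_k+\Delta_i$, and so $(\nu+k)\alpha_i\leq1+\alpha_i\Delta_k+\alpha_i\Delta_i$. Moreover, $\pi(i)\in I_k$ if $\pi(i)<k$, and $\pi(i)\in I_j$ otherwise. Since $|Z_{jk}|\leq\Delta_j+\Delta_k$, it follows that $\sum_{i\in Z_{jk}}(\nu+k)\alpha_i\leq F_j+F_k$.

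Suppose that a position $p$ lies in $N$ of the sets $I_v$. Each such $v$ has $\Delta_v\geq|v-p|\geq1$, and each distance occurs at most twice. Hence $\Phi\geq N^2/4$. By Cauchy--Schwarz and $\Delta_i\leq n$, we have $\sum_i\alpha_i\Delta_i\leq\|\alpha\|_2\sqrt{n\Phi}$. Therefore
\[
\sum_vF_v\leq(1+\sqrt n\|\alpha\|_2)\Phi+2\sqrt\Phi\cdot\|\alpha\|_2\sqrt{n\Phi}=(1+3\sqrt n\|\alpha\|_2)\Phi.
\]
Take $f_v=\E F_v$ and use $\E\Phi\leq D$.
\end{proof}

\begin{lemma}\label{lem:up1}
$\rho_1(n,\delta)=O(n^{3/2-\delta}/\delta)$.
\end{lemma}
\begin{proof}
Lemmas \ref{lem:facts} and \ref{lem:major} give $a_i=x_i/b_i\leq2n^{-\delta}/i$. Take $f$ from Lemma \ref{lem:cross} with $\nu=0$. For a bad pair $j<k$, equation \eqref{eq:bal12} yields
\[
\sum_ia_i\Pr[\pi(j)\leq\pi(i)<\pi(k)]\leq\E\,a(Z_{jk})\leq\frac{2n^{-\delta}}k(f_j+f_k).
\]
Let $N_k=|\{i:d_i\geq k\}|$, so that $\sum_kN_k\leq D$. Consider $j\leq i<k$ with $d_i<k$. Then $b_i\leq i+d_i\leq2k$, so $a_i\geq\delta/(2nk)$. The probability multiplying $a_i$ is at least $1-w_{ij}-w_{ki}$. The left side is thus at least $\frac\delta{2nk}(k-j-N_k-d_j-d_k)$, and
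\[
k-j\leq N_k+d_j+d_k+\frac{4n^{1-\delta}}\delta(f_j+f_k).
\]
Since $\sum_vf_v=O(\sqrt n\,D)$, Lemma \ref{lem:count} and \eqref{eq:bad} finish the proof.
\end{proof}

\begin{lemma}\label{lem:up3}
$\rho_3(n,\delta)=O\big(\delta^{-1}\sqrt{\min\{n,1/\delta\}}\big)$.
\end{lemma}
\begin{proof}
At most $16D$ pairs have $k-j\leq4(d_j+d_k)$. Let $j<k$ be any other bad pair. By Lemma \ref{lem:facts}, $\ell_k-\ell_j\geq(k-j)/2$ and $\ell_k\leq3k/2$. Hence \eqref{eq:bal34} gives $\theta x_k\geq\frac{2\delta}{3(\lambda+k)}$. Also $\theta x_i\leq2/(\lambda+i)$ for all $i$, by \eqref{eq:xupper} and Lemma \ref{lem:facts}. Take $f$ from Lemma \ref{lem:cross} with $\nu=\lambda$. The left side of \eqref{eq:diff} is at most $\E\,x(Z_{jk})$, so
\[
\frac{\delta(k-j)}{3(\lambda+k)}\leq\theta(\ell_k-\ell_j)x_k\leq\theta\,\E\,x(Z_{jk})\leq\frac{2(f_j+f_k)}{\lambda+k}.
\]
Thus $k-j\leq6(f_j+f_k)/\delta$. Now use $n/(\lambda+\frac12)\leq\min\{2n,1/\delta\}$, Lemma \ref{lem:count} and \eqref{eq:bad}.
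\end{proof}

The three lower bounds match the three upper bounds, and we have proved the following.

\begin{theorem}\label{thm:123}
For all $n\geq64$ and $0<\delta<1$, with absolute implied constants,
\[
\rho_1=\Theta\Big(\frac{n^{3/2-\delta}}\delta\Big),\qquad
\rho_2=\Theta\Big(\frac1\delta\sum_{k=1}^nk^{-\delta}\Big),\qquad
\rho_3=\Theta\Big(\frac1\delta\sqrt{\min\{n,1/\delta\}}\Big).
\]
\end{theorem}

\section{MC4}\label{sec:mc4}

Our examples for MC4$_\delta$ generalize that of Freund and Williamson \cite{FW}, in which a block of bottom elements beats the top element. We enlarge the top element to a block to obtain the order of the ratio, and we spread out the bottom elements to obtain the leading constant.

Let $H=\{1,\ldots,r\}$, let $C\subseteq[n]\setminus H$, and let $m\geq3$ be odd. The input consists of $\frac{m-1}2$ copies of $\id$, $\frac{m-1}2$ copies of $([n]\setminus H,\,H)$, and one copy of $(C,\,H,\,[n]\setminus(C\cup H))$. Every element of $C$ beats every element of $H$, and the majority agrees with $\id$ on all other pairs. Reversing a pair outside $H$ costs at least $1-1/m$, and
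\begin{equation}\label{eq:opt4}
\OPT\leq c(\id)\leq\frac{rn}2+\frac{|C|n}m.
\end{equation}
Equations \eqref{eq:bal34} and \eqref{eq:cut} become
\begin{align}
\big(\lambda+v-1-r\mathbf 1\{v\in C\}\big)x_v&=\frac\lambda n+\mathbf 1\{v\in C\}\,x(H)+\sum_{i>v}x_i\qquad(v\notin H),\label{eq:ex1}\\
(\lambda+|C|+r)\,x(H)&=r\Big(1+\frac\lambda n-x(C)\Big).\label{eq:ex2}
\end{align}

\begin{lemma}\label{lem:low4}
For $n\geq64$, $\delta\in[0,1)$ and odd $m\geq3$, there is an input of $m$ rankings on which MC4$_\delta$ has ratio $\Omega(\min\{n,m,1/\delta\})$.
\end{lemma}
\begin{proof}
We may assume $\delta\leq\frac18$. Take $r=\lfloor\lambda\rfloor+1\leq n/4$ and $L=\lfloor n/16\rfloor$. Let $C$ be the last $L$ elements, and let $J$ be the $L$ elements before them. The cycle $1\succ2\succ\cdots\succ n\succ1$ makes the chain irreducible.

Put $\beta=\lambda/n+x(H)$ and $x^*=\max_{v\in J\cup C}x_v$. By \eqref{eq:ex1}, $(n-2L-r)x^*\leq\beta+2Lx^*$, so $x^*\leq2\beta/n$. Thus $x(C)\leq\beta/8$ and $x(J\cup C)\leq\beta/4$. Now \eqref{eq:ex2} gives
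\[
x(H)\geq\frac r{\lambda+L+9r/8}\geq\frac rn>\frac\lambda n,
\]
so $\lambda/n<\beta/2$. For $j\in J$ and $k\in C$, equation \eqref{eq:ex1} then gives
\[
x_j\leq\frac{3\beta/4}{\lambda+7n/8}<\frac\beta{\lambda+n}\leq x_k.
\]
The output costs at least $2L^2/3$. By \eqref{eq:opt4}, its ratio is $\Omega(\min\{n/r,m\})$, and $r=O(1+\delta n)$.
\end{proof}

\begin{lemma}\label{lem:sharplow}
$\sup_n\rho_4(n,\delta)\geq(1-O(\delta^{1/3}))/\delta$.
\end{lemma}
\begin{proof}
We may assume that $\delta$ is small. Put $s=\lceil\delta^{-1/3}\rceil$ and $\eta=1/s$, so that $\delta=\Theta(\eta^3)$. Let $n$ be a multiple of $s^2$ that is sufficiently large in terms of $\delta$. Let $B$ be the last $\eta n$ elements, and let $C$ be the $\eta^2n$ multiples of $s$ in $B$. Take $r=1$ and $m=2n^2+1$.

Let $x^*=\max_{v\in B}x_v$. Equation \eqref{eq:ex1} gives $(1-2\eta)nx^*\leq\lambda/n+x_1$. By \eqref{eq:xupper}, $x_1\to0$ as $n\to\infty$. Hence $x^*\leq(1+O(\eta))\delta/n$, and in particular $x(C)\leq\lambda/n$. Since $\lambda+1=O(\eta|C|)$, equation \eqref{eq:ex2} gives $x_1\geq(1-O(\eta))/|C|$.

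Suppose that $j\in B\setminus C$, $k\in C$, $j<k$ and $x_j\geq x_k$. By \eqref{eq:diff}, $x_1-\sum_{j<i\leq k}x_i\leq(k-j-1)x_k$. Therefore
\[
k-j\geq\frac{x_1}{2x^*}\geq(1-O(\eta))\frac{s^2}{2\delta}.
\]
Only every $s$th element of $B$ lies in $C$. So each $k\in C$ outside the first $\lceil s^2/(2\delta)\rceil$ elements of $B$ is output above at least $(1-O(\eta))s^2/(2\delta)$ of its predecessors in $B\setminus C$. For large $n$ this gives at least $(1-O(\eta))n/(2\delta)$ reversed pairs, each of cost $1-1/m$. By \eqref{eq:opt4}, $\OPT\leq n/2+1$.
\end{proof}

We now prove the matching upper bounds. Freund and Williamson proved the first of them for strongly connected majority tournaments. With restarts we need it for all inputs.

\begin{lemma}\label{lem:linear}
For every $\delta\in[0,1)$, MC4$_\delta$ has ratio $O(n)$.
\end{lemma}
\begin{proof}
At most $2c(\id)=D$ pairs $i<k$ have $k\succ i$. Mark their endpoints. If $j<k$ are both unmarked, then $P_j\supset P_k$, and $x_j>x_k$ by Corollary \ref{cor:dom}. So there are at most $2Dn$ bad pairs, and \eqref{eq:bad} applies.
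\end{proof}

For the bound in terms of $\delta$, the plan is as follows. After discarding few pairs, every bad pair $j<k$ is caused by elements $i$ with $k\succ i\succ j$. To each such $i$ we attach an interval of some length $\omega_i$. We show that $i$ accounts for at most about $\omega_i/(2\delta)$ bad pairs, while it forces a cost of about $\omega_i/2$ on every solution.

Fix $0<\eta\leq\frac1{100}$. Call an interval of integers $[s,t]\subseteq[n]$ with $s<t$ \emph{crowded} if
\[
\sum_{v=s}^td_v\geq\tfrac12\eta^3(t-s)^2.
\]
Call a bad pair $j<k$ \emph{regular} if $d_j+d_k\leq\eta(k-j)$ and no crowded interval contains both $j$ and $k$.

\begin{lemma}\label{lem:irregular}
At most $16D/\eta^3$ bad pairs are not regular.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:count}, at most $4D/\eta$ pairs fail the first condition. For the second we use the Vitali covering argument. Go through the crowded intervals by nonincreasing length, and select each one that is disjoint from those already selected. Every crowded interval meets a selected interval that is at least as long. If the selected interval has length $h$, the crowded one lies in its extension by $h$ on each side. That extension contains at most $\binom{3h+1}2\leq6h^2$ pairs. The selected intervals are disjoint and crowded, so their squared lengths sum to at most $2D/\eta^3$.
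\end{proof}

A \emph{witness} of a regular pair $j<k$ is an element $i$ with $k\succ i\succ j$. Let $Q_i$ be the set of all $k$ such that $i$ is a witness of some regular pair $j<k$.

\begin{lemma}\label{lem:regular}
The number of regular pairs is at most
\[
\frac1{2\delta(1-4\eta)}\sum_i\theta x_i\sum_{k\in Q_i}(\lambda+k).
\]
\end{lemma}
\begin{proof}
Let $j<k$ be regular, and put $h=k-j$ and $u_k=\sum_{i:k\in Q_i}x_i$. Lemma \ref{lem:facts} gives $w_{kj}\leq\eta$, so $j\succ k$. Hence $P_k\setminus P_j$ is exactly the set of witnesses of the pair, and \eqref{eq:diff} gives
\begin{equation}\label{eq:witness}
(\ell_k-\ell_j)x_k+x(P_j\setminus P_k)\leq x(P_k\setminus P_j)\leq u_k.
\end{equation}
Let $z=\frac{\lambda/n}{\lambda+k}=\frac\delta{\theta(\lambda+k)}$. For $v\leq k$, equation \eqref{eq:bal34} and Lemma \ref{lem:facts} give
\[
x_v\geq\frac{\lambda/n}{\lambda+k+2d_v}\geq z\Big(1-\frac{2d_v}k\Big).
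\]
In particular $x_k\geq(1-2\eta)z$. Also $\ell_k-\ell_j\geq(1-2\eta)h$, so the first term of \eqref{eq:witness} is at least $(1-4\eta)zh$.

An element $v$ with $j<v\leq k$ belongs to $P_j\setminus P_k$ unless $v\succ j$ or $k\succ v$. There are at most $2d_j+2d_k\leq2\eta h$ such exceptions. Since $[j,k]$ is not crowded,
\[
x(P_j\setminus P_k)\geq z\Big(h-2\eta h-\frac2k\sum_{v=j}^kd_v\Big)\geq(1-2\eta-\eta^3)zh\geq(1-4\eta)zh.
\]
Thus $h\leq u_k/(2z(1-4\eta))$. The right side depends only on $k$, so it bounds the number of regular pairs with larger endpoint $k$. Sum over $k$.
\end{proof}

Suppose that $Q_i\neq\emptyset$. Let $t_i=\max Q_i$, and let $s_i$ be the least $v<t_i$ such that
\[
i\succ v\qquad\text{and}\qquad d_v\leq\eta(t_i-v).
\]
If $i$ is a witness of the regular pair $j<k$, then $v=j$ has these properties. Hence $s_i$ exists and $s_i\leq j<k\leq t_i$. Put $\omega_i=t_i-s_i$. It follows that $Q_i\subseteq[s_i+1,t_i]$, and that neither $[s_i,t_i]$ nor $[1,t_i]$ is crowded. Moreover,
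\begin{equation}\label{eq:ends}
t_i\succ i\succ s_i,\qquad d_{s_i}\leq\eta\omega_i,\qquad d_{t_i}\leq\eta\omega_i,
\end{equation}
where the last inequality comes from a regular pair $j<t_i$ with witness $i$. If $Q_i=\emptyset$, put $\omega_i=0$.

\begin{lemma}\label{lem:window}
For every $i$, $\theta x_i\sum_{k\in Q_i}(\lambda+k)\leq\omega_i/(1-\eta)$.
\end{lemma}
\begin{proof}
Assume $Q_i\neq\emptyset$, and write $s=s_i$ and $t=t_i$. Let $N$ be the number of elements $v<s$ that do not beat $i$. Each of them has $d_v>\eta(t-v)$. For $v\neq i$ this follows from the minimality of $s$. For $v=i$, Lemma \ref{lem:facts} and \eqref{eq:ends} give $d_i\geq(t-i)/2-d_t\geq(\frac12-\eta)(t-i)$. As $[1,t]$ is not crowded, we get $\eta N^2/2\leq\eta^3t^2/2$, that is, $N\leq\eta t$.

The other elements before $s$ beat $i$, and so do those of $Q_i$. Hence $\ell_i+1\geq s-N+|Q_i|$. Using \eqref{eq:xupper}, and then $s-N>0$ and $|Q_i|\leq t-s$, we find
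\[
\theta x_i\sum_{k\in Q_i}(\lambda+k)\leq\frac{|Q_i|(\lambda+t)}{\lambda+s-N+|Q_i|}\leq\frac{\omega_i(\lambda+t)}{\lambda+t-N}\leq\frac{\omega_i}{1-\eta}.\qedhere
\]
\end{proof}

Freund and Williamson \cite{FW} used the fact that a long backward arc of the majority tournament forces a cost of half its length. The next lemma uses the same idea, and shows that these costs can be added up over our intervals even when the intervals overlap.

\begin{lemma}\label{lem:pay}
$\sum_i\omega_i\leq2\,\OPT/(1-6\eta)$.
\end{lemma}
\begin{proof}
Let $\mu_{iv}=\min\{w_{iv},w_{vi}\}$, so that $\OPT\geq\sum_{i<v}\mu_{iv}$. Take $i$ with $\omega_i>0$, and write $s=s_i$ and $t=t_i$. For $v\in[s,t]\setminus\{i\}$, the triangle inequality and \eqref{eq:ends} give $w_{iv}\geq\frac12-w_{vs}$ and $w_{vi}\geq\frac12-w_{tv}$. There are at least $\omega_i$ such $v$, so
\begin{equation}\label{eq:mu}
\sum_{v=s}^t\mu_{iv}\geq\frac{\omega_i}2-d_s-d_t\geq\Big(\frac12-2\eta\Big)\omega_i.
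\end{equation}
Since $d_i\geq\sum_v\mu_{iv}$, this shows that $d_v\geq\omega_v/4$ for every element $v$.

As $[s,t]$ is not crowded, it therefore contains at most $2\eta^3\omega_i$ elements $v$ with $\omega_v\geq\omega_i$. Each contributes at most $\frac12$ to \eqref{eq:mu}. Thus
\[
\sum_{v:\,\omega_v<\omega_i}\mu_{iv}\geq\Big(\frac12-3\eta\Big)\omega_i.
\]
When we sum over $i$, each unordered pair appears at most once on the left.
\end{proof}

\begin{theorem}\label{thm:4}
For all $n\geq64$ and $0<\delta<1$, with absolute implied constants,
\[
\rho_4(n,\delta)=\Theta(\min\{n,1/\delta\}).
\]
Moreover,
\[
\frac1\delta-O(\delta^{-2/3})\leq\sup_n\rho_4(n,\delta)\leq\frac1\delta+O(\delta^{-3/4}).
\]
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:regular}, \ref{lem:window} and \ref{lem:pay}, the number of regular pairs is at most
\[
\frac{\OPT}{\delta(1-4\eta)(1-\eta)(1-6\eta)}\leq\frac{1+13\eta}\delta\,\OPT.
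\]
Together with Lemma \ref{lem:irregular} and \eqref{eq:bad}, this gives, for every $n$,
\[
\rho_4(n,\delta)\leq11+\frac{352}{\eta^3}+\frac{1+13\eta}\delta.
\]
Taking $\eta=\delta^{1/4}/100$ yields $\rho_4\leq1/\delta+O(\delta^{-3/4})=O(1/\delta)$. Lemma \ref{lem:linear} gives $\rho_4=O(n)$. The lower bounds are Lemma \ref{lem:low4} with $m\geq n$, and Lemma \ref{lem:sharplow}.
\end{proof}

\section{The number of input rankings}\label{sec:m}

The examples above use many input rankings. An elementary unanimity argument shows that this cannot be avoided. In this section $m\geq2$, and $m$ is odd in the case of MC4.

\begin{lemma}\label{lem:pareto}
For every $\delta\in[0,1)$, each of the four algorithms has ratio at most $m-1$ on inputs of $m$ rankings.
\end{lemma}
\begin{proof}
If all inputs put $j$ above $k$, then $x_j>x_k$. This follows from \eqref{eq:bal12} for the first two chains and from Corollary \ref{cor:dom} for the other two. So the output pays nothing for unanimous pairs. For any other pair it pays at most $(m-1)/m$, and every solution pays at least $1/m$.
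\end{proof}

Combining this with Lemmas \ref{lem:low4} and \ref{lem:linear} and Theorem \ref{thm:4}, we obtain the ratio of MC4$_\delta$ in all three parameters.

\begin{corollary}
For $n\geq64$, odd $m\geq3$ and $\delta\in[0,1)$, the worst-case ratio of MC4$_\delta$ on $m$ rankings of $n$ elements is $\Theta(\min\{n,m,1/\delta\})$.
\end{corollary}

\begin{theorem}
Let $\delta=0$. For each of the four algorithms, the supremum of the ratio over inputs of $m$ rankings is exactly $m-1$.
\end{theorem}
\begin{proof}
The upper bound is Lemma \ref{lem:pareto}.

For MC1, MC2 and MC3, take $m-1$ copies of $\id$ and one copy of $(n,1,\ldots,n-1)$. For $n=3$ this is the example of \cite{FW}. The chain is irreducible. Let $1<j<n$ and $U=\{1,\ldots,j\}$. The chain can leave $U$ only by moving to $n$. So the stationary flow out of $U$, which equals the flow into $U$, is at most $x_n$. Each state outside $U$ moves to all states of $U$ with equal probability, and no other state of $U$ moves to $j$. Hence the flow into $j$ is at most $x_n/j$. The flow out of $j$ is at least $(j-1)x_j/n$. It follows that $x_j<x_n$ whenever $j(j-1)>n$. The output therefore costs at least $(1-\frac1m)(n-O(\sqrt n))$, while $\OPT\leq n/m$.

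For MC4, take the input of Section \ref{sec:mc4} with $r=1$, and let $C$ be the last $\lfloor\sqrt n\rfloor$ elements. We use an estimate from \cite{FW}, which we rederive. For $k\in C$, equation \eqref{eq:ex1} gives $x_k\geq x_1/n$. For $1<j\leq n-|C|$, equations \eqref{eq:ex1} and \eqref{eq:cut} with $U=\{1,\ldots,j\}$ give
\[
(j-1)^2x_j=(j-1)\sum_{i>j}x_i\leq|C|\,x_1.
\]
So $x_j<x_k$ whenever $(j-1)^2>|C|n$. The output costs at least $(1-\frac1m)|C|(n-O(n^{3/4}))$, while $\OPT\leq n/2+|C|n/m$ by \eqref{eq:opt4}.

In both cases the ratio tends to $m-1$ as $n\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conc}

With a fixed restart probability, MC3 and MC4 are constant-factor approximation algorithms, and MC1 and MC2 are not. Up to absolute constants, $\rho_4\leq\rho_3\leq\rho_2\leq\rho_1$ for all $n\geq64$ and all $\delta$. The chain that did best in experiments thus also has the best worst-case order.

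We have not optimized the constants, and the one in the error term of Theorem \ref{thm:4} is large. Good numerical bounds for moderate values of $\delta$ remain to be found. In particular, we do not know whether MC4$_\delta$ has a strictly better worst-case ratio than sorting by Copeland score for some $\delta$. It would also be interesting to find the leading constants for the other three chains.

\end{document}
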